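# Variance Reduction with BanLast: Looking Too Far into the Past Can Slow DIANA Down

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the variance-reduced method DIANA with the Markovian compressor BanLast of Veprikov et al. This compressor sends $m$ of $d$ coordinates and bans those sent in the last $K$ rounds. Let $\alpha=d/m$, and let $\kappa$ be the condition number of a smooth strongly convex problem. We prove that, for all constant parameters, the worst-case time constant of linear convergence of the iterates and shifts is at least of order

$$\kappa+\min\Big\{\frac{\alpha^3}{(\alpha-K)(\alpha-K-1)},\ \alpha\kappa^{3/4}\Big\}.$$

The bound holds for any $n\ge2$ workers, provided that $\kappa$ exceeds an absolute constant and the dimension is large enough. It is attained when $n$ exceeds a polynomial in $d$, $\kappa$ and the number of rounds. For comparison, independent sparsification gives $O(\kappa+\alpha)$ with $n\ge\alpha$ workers and convex local functions.

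For the default shift parameter we find a sharp transition at $K/\alpha=\theta^*\in[0.97,0.975]$, valid for large $\alpha$. Below it, polynomially many workers achieve $O(\kappa+\alpha)$. Above it, in high dimension and for large $\kappa/\alpha$, every step size needs $\Omega(\alpha\kappa)$.

## 1 Introduction

In distributed learning, $n$ workers jointly solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where only worker $i$ has access to $f_i$. Communication is often the main cost, so workers compress their messages. The sparsifier Rand$m$ keeps $m$ random coordinates, drawn afresh in every round.

Veprikov et al. (2026) proposed compressors that remember their earlier choices. The simplest one, BanLast, never repeats a coordinate within $K$ rounds. They analyzed compressed gradient descent and an accelerated variant. For heterogeneous data and constant steps, their bounds guarantee only a neighborhood of the solution.

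The standard way to converge exactly is variance reduction, as in DIANA (Mishchenko et al., 2019). Veprikov et al. ran DIANA with BanLast and observed that it responds to $K$ quite differently from their other methods. They left its theory open. This leads to three questions:

- *How fast can DIANA converge with BanLast, and can a history improve on Rand$m$?*
- *Do the usual parameters of DIANA remain safe when the compressor has a memory?*
- *If they do not, can retuning repair the method?*

### 1.1 Our contributions

- **A lower bound for all constant parameters.** For $n\ge2$, large enough $\kappa$ and large enough dimension, the time constant is $\Omega(T_*)$, with $T_*$ defined in (2) (Theorem 1). The bound concerns BanLast itself, with any admissible $K$. At $K=\alpha-2$ and $\kappa=\alpha$ it equals $\Omega(\alpha^{7/4})$, whereas Rand$m$ with $n\ge\alpha$ achieves $O(\alpha)$.

- **A matching upper bound.** With polynomially many workers, DIANA attains $O(T_*)$ on all smooth strongly convex problems (Theorem 2). In the same regime, a second independent mask for the shifts restores $O(\kappa+\alpha)$ for every $K$.

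- **A sharp threshold on the history length.** With the default shift parameter, large $\alpha$ and large $\kappa/\alpha$, the time constant jumps by a factor of order at least $\alpha$ as $K/\alpha$ crosses a constant $\theta^*\in[0.97,0.975]$ (Theorem 3). The fast side assumes many workers, and the slow side assumes high dimension.

### 1.2 Related work

**Compressed communication.** For independent unbiased compressors, DIANA was analyzed by Mishchenko et al. (2019), Horváth et al. (2019) and Gorbunov et al. (2020). Suppose that the $f_i$ are convex and $L$-smooth and that $f$ is strongly convex. Then Rand$m$ with shift parameter $1/\alpha$ and step size $1/(L(1+6(\alpha-1)/n))$ needs $O((\kappa+\kappa\alpha/n+\alpha)\log(1/\epsilon))$ rounds (Gorbunov et al., 2020). These proofs use conditional unbiasedness, which BanLast lacks. Separate messages for the gradient estimate and for the shift appear in Li et al. (2020).

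**Dependent sampling.** Variance reduction has been studied with cyclic or reshuffled data (Park and Ryu, 2018; Huang et al., 2021; Malinovsky, 2026) and with Markovian data (Even, 2023; Peng, 2026). The closest algorithm is the cyclic SAGA of Park and Ryu. With identical components, it is the case $K=\alpha-1$, $\beta=1/\alpha$ of our averaged recursion. The lower bounds of Beznosikov et al. (2023) and Even (2023) concern Markovian gradient oracles and do not apply to a given compressor. We know of no earlier rate for DIANA with BanLast.

**Techniques.** Lower bounds through characteristic roots follow Arjevani et al. (2016). Hessians built from the all-ones matrix were used against cyclic coordinate descent by Sun and Ye (2016). Our high-dimensional limit is an elementary case of propagation of chaos (Sznitman, 1991). The upper bound combines a criterion of Popov type (Popov, 1961; see Lessard et al., 2016, for such methods in optimization) with virtual iterates (Stich et al., 2018).

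### 1.3 Technical preliminaries

**Notation.** Norms are Euclidean or operator norms. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For a power series $\Phi=\sum_k\Phi_kz^k$ we write $(\Phi*u)^t=\sum_{k=0}^t\Phi_ku^{t-k}$. We use $0^0=1$.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Strong convexity).** The function $f$ is $\mu$-strongly convex, with minimizer $x^*$. We put $\kappa=L/\mu$.

**Definition 1 (BanLast; Veprikov et al., 2026).** Let $\alpha=d/m>1$, and let $K$ be an integer with $0\le K\le\alpha-1$. In round $t$, worker $i$ draws a uniformly random set of $m$ coordinates among those it has not sent in the previous $K$ rounds. The history is initially empty, and workers draw independently. The diagonal $0$–$1$ matrix of this set is denoted by $\xi_t^i$.

The case $K=0$ is Rand$m$. We put

$$b=\alpha-K,\qquad v=\frac{b(b-1)}{\alpha^2},\qquad\tau=\frac\alpha v,\qquad T_*=\kappa+\min\{\tau,\ \alpha\kappa^{3/4}\},\tag{2}$$

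with $\tau=\infty$ if $v=0$.

**Algorithm 1 (DIANA with BanLast).** Choose a step size $\gamma>0$, a shift parameter $\beta\in\mathbb R$ and a point $x^0$. Set $h_i^0=0$. For $t=0,1,\dots$:

1. Worker $i$ sends $\Delta_i^t=\alpha\,\xi_t^i(\nabla f_i(x^t)-h_i^t)$.
2. Set $g_i^t=h_i^t+\Delta_i^t$ and $h_i^{t+1}=h_i^t+\beta\Delta_i^t$.
3. The server sets $x^{t+1}=x^t-\frac\gamma n\sum_ig_i^t$.

As usual for DIANA, the error includes the shifts:

$$\mathcal E_t^2=\|x^t-x^*\|^2+\frac1{nL^2}\sum_i\|h_i^t-\nabla f_i(x^*)\|^2 .$$

**Definition 2 (Linear convergence).** Fix $n,d,m,K,L,\mu$. A pair $(\gamma,\beta)$ is *$(C,T,N)$-convergent* if, for every problem satisfying Assumptions 1–2 and every $x^0$, with probability at least $3/4$,

$$\mathcal E_t\le Ce^{-t/T}\mathcal E_0\qquad\text{for all }t\le N.\tag{3}$$

We call $T$ the *time constant*.

A bound $\mathbb E\mathcal E_t^2\le C^2e^{-2t/T}\mathcal E_0^2$ for all $t$ implies $(2C\sqrt{1+T},2T,N)$-convergence. To see this, apply Markov's inequality to $\sum_te^{t/T}\mathcal E_t^2$. Our lower bounds therefore also apply to guarantees in expectation.

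## 2 Main results

### 2.1 BanLast as a linear filter

Let $\xi_t\in\{0,1\}$, without a superscript, indicate whether a fixed worker sends a fixed coordinate in round $t$. Put

$$c=\alpha\beta,\qquad a=1-c,\qquad\ell_{k,t}=\xi_k+\dots+\xi_{t-1},\qquad W_{k,t}=(\alpha\xi_t-1)\,a^{\ell_{k,t}}.$$

A superscript $i$ denotes the corresponding diagonal matrix of worker $i$. Throughout, the complex variables $z$ and $s$ are related by $1/z=1+s/\alpha$.

**Lemma 1 (Averaged dynamics).** The process $(\xi_t)$ is a stationary renewal process whose gaps have mean $\alpha$ and variance $v\alpha^2$. With $u_i^k=\nabla f_i(x^k)$ and $u_i^{-1}=0$,

$$g_i^t=u_i^t+\sum_{k=0}^tW^i_{k,t}(u_i^k-u_i^{k-1}).\tag{4}$$

Let $w_k=\mathbb EW_{0,k}$, $w(z)=\sum_kw_kz^k$ and $H=1+(1-z)w(z)$. Then

$$H=S\cdot\Big(1+\frac cs\Big),\qquad S=\frac{P-1}{P-a},\qquad P=\Big(1+\frac s\alpha\Big)^K\Big(1+\frac{bs}\alpha\Big).\tag{5}$$

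The proof is in Appendix B. By (4), a deterministic sequence of gradients $u$ would produce estimates with mean $H*u$.

**Example 1.** For Rand$m$ we have $P=1+s$, so $H=1$. For $K=\alpha-1$ we have $P=z^{-\alpha}$. If $0<c<2$, then $H$ vanishes at $z=e^{2\pi i/\alpha}$. On average, DIANA then fails to see a gradient oscillation of period $\alpha$.

### 2.2 DIANA with arbitrary parameters

**Theorem 1 (Lower bound).** There are absolute constants $A$ and $\kappa_0$ with the following property. Fix $\alpha$, $K$, $\kappa\ge\kappa_0$ and any $C\ge1$.

- There is $N_0=N_0(\alpha,K,\kappa,C)$ such that, for all $n\ge2$ and all $m,N\ge N_0$, no pair $(\gamma,\beta)$ is $(C,T_*/A,N)$-convergent.
- Suppose that $K<\alpha-1$, that $\beta$ is restricted to $[0,1/\alpha]$, and that $N_0$ may also depend on $n$. Then the same holds with $\|x^t-x^*\|$ in place of $\mathcal E_t$ on the left of (3).

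The hard problems have convex quadratic or linear $f_i$.

**Sketch of the proof.** Half of the workers see only the average of the coordinates. The other half see only the deviations from that average. As $d\to\infty$, the average obeys the scalar recursion $y^{t+1}=y^t-\gamma\lambda(H*y)^t$, whatever the value of $n$. Here $\lambda$ is any curvature in $[\mu,L/3]$.

Let $\Gamma=\alpha\gamma L/3$, and measure decay rates per $\alpha$ rounds. Curvature $\mu$ gives a mode with decay rate $O(\Gamma/\kappa)$. Curvature $L/3$ gives a mode near $s=2\pi i$, the frequency from Example 1. Its decay rate is $O(v+\Gamma^{-3})$ for every $\beta$. The two constraints balance at $\Gamma=\kappa^{1/4}$, which gives the exponent $3/4$. The full proof is in Appendix C.

**Theorem 2 (Upper bound).** There is an absolute constant $A$ such that the following holds under Assumptions 1–2.

- Let $T=AT_*$. Some pair $(\gamma,\beta)$, depending only on $\alpha,K,L,\mu$, is $(T^3,T,N)$-convergent whenever $n\ge d^2N^2T^7$.
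- Suppose that each worker sends a second message, compressed by an independent copy of BanLast, and that this message replaces $\Delta_i^t$ in the update of $h_i^t$. Then the same holds with $T=A(\kappa+\alpha)$, for every $K$.

The proof is in Appendix D. The two theorems apply simultaneously when $\kappa\ge\kappa_0$, $m$ and $N$ are large, and $n$ is as in Theorem 2. In that regime they determine the best time constant up to an absolute factor.

**Corollary 1 (Iteration complexity).** Let $0<\epsilon\le1/2$. If $n$ exceeds a fixed polynomial in $d$, $T_*$ and $\log(1/\epsilon)$, then Algorithm 1 reaches $\mathcal E_N\le\epsilon\mathcal E_0$ with probability at least $3/4$ after $N=O(T_*\log(T_*/\epsilon))$ rounds.

### 2.3 DIANA with the default shift parameter

For $0\le\theta<1$ define

$$H_\theta(s)=\Big(1+\frac1s\Big)\Big(1-\frac{e^{-\theta s}}{1+(1-\theta)s}\Big),\qquad\theta^*=\inf\{\theta:\ \operatorname{Re}H_\theta(i\omega)\le0\text{ for some }\omega>0\}.$$

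**Theorem 3 (Sharp threshold).** We have $0.97\le\theta^*\le0.975$. For each $\theta\in[0,1)$ other than $\theta^*$ there is a constant $A_\theta$ with the following property. Let $\alpha\ge A_\theta$, $K=\lfloor\theta\alpha\rfloor$ and $\beta=1/\alpha$.

- Let $\theta<\theta^*$ and $T=A_\theta(\kappa+\alpha)$. Some $\gamma\ge1/(A_\theta L)$ makes $(\gamma,\beta)$ a $(T^3,T,N)$-convergent pair whenever $n\ge d^2N^2T^7$.
- Let $\theta>\theta^*$, $\kappa\ge A_\theta\alpha$ and $C\ge1$. There is $N_0$ such that, for all $n\ge2$ and $m,N\ge N_0$, no $\gamma$ makes $(\gamma,\beta)$ a $(C,\alpha\kappa/A_\theta,N)$-convergent pair.

The proof is in Appendix E.

### 2.4 Discussion

- **Comparison with Rand$m$.** We always have $T_*\ge\kappa+\alpha$. For $n\ge\alpha$ and convex $f_i$, no history length therefore improves the order of the known worst-case rate of DIANA. If $K/\alpha$ is bounded away from $1$ and $\alpha$ is large, then $T_*=O(\kappa+\alpha)$. The value $K\approx0.73\alpha$ suggested by Veprikov et al. lies on the safe side of Theorem 3.

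- **The cost of memory.** After $1/v$ gaps, that is, after about $\tau$ rounds, the accumulated standard deviation of the transmission times equals one mean gap. Thus $\tau$ measures how long a coordinate remembers its phase. With many workers, this time enters the rate additively, and its contribution is capped by $\alpha\kappa^{3/4}$.

- **Loss of the benefit of compression.** Above the threshold, each worker sends $\Omega(m\alpha\kappa)=\Omega(d\kappa)$ coordinates per time constant. This is the order of uncompressed gradient descent. For $n\ge\alpha$, the step size prescribed for Rand$m$ even makes the limiting iterates unbounded (Appendix E.3).

- **Limitations.** The bound $N_0$ comes from compactness and is not explicit. The number of workers in the upper bounds is far larger than in practice, and the optimal rate for moderate $n$ remains open. We treat only constant parameters, and we do not cover the KAWASAKI compressor of Veprikov et al. All results are worst-case statements, so they do not contradict the reported experiments.

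## Appendix A. Auxiliary facts

**The polynomial $P$.** It is a product of factors $1+\pi_js$ with $\pi_j\ge0$ and $\sum_j\pi_j=1$. Its coefficients are thus dominated by those of $e^s$, and $|P-1-s|\le(e-2)|s|^2$ for $|s|\le1$. Put $R=\frac1{P-1}-\frac1s$. Then (5) gives

$$\frac1H=1+\frac{cRs}{s+c},\qquad|R|\le\frac{e-2}{3-e}\le3\quad\text{for }|s|\le1.\tag{6}$$

Expanding $|1+bs/\alpha|^2$ and $|z|^{-2}=|1+s/\alpha|^2$ gives

$$|P|^2=|z|^{-2K}\Big(1-b\,(1-|z|^{-2})+v|s|^2\Big).\tag{7}$$

**Convexity.** Under Assumptions 1–2,

$$\langle\nabla f(x),x-x^*\rangle\ge\max\big\{\mu\|x-x^*\|^2,\ f(x)-f(x^*),\ \|\nabla f(x)\|^2/L\big\}.\tag{8}$$

**Uniform averaging.** Let $\varphi_1,\dots,\varphi_n$ be independent random functions on the unit ball of $\mathbb R^d$, or on a product of two such balls, with $\varphi_i(0)=0$. Suppose that their Lipschitz constants have second moments at most $\varsigma^2$. Symmetrization and Dudley's inequality (Vershynin, 2018, Chapter 8) give

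$$\mathbb E\sup\Big|\frac1n\sum_i(\varphi_i-\mathbb E\varphi_i)\Big|\lesssim\varsigma\sqrt{d/n}.\tag{9}$$

## Appendix B. Proof of Lemma 1

The first $K+1$ sets of a worker form a uniformly random tuple of disjoint $m$-sets. Hence the sequence of sets is stationary, and we may extend it to negative times. Call a coordinate *eligible* if it was not sent in the previous $K$ rounds. Given the past, an eligible coordinate is sent with probability $m/(d-Km)=1/b$.

The gaps are therefore independent copies of $K$ plus a geometric variable with mean $b$. They have mean $\alpha$, variance $b(b-1)$ and generating function

$$G(z)=\frac{z^{K+1}}{b-(b-1)z}=\frac1P.$$

The residual $r_i^t=u_i^t-h_i^t$ satisfies $r_i^0=u_i^0$ and $r_i^{t+1}=a^{\xi_t^i}r_i^t+u_i^{t+1}-u_i^t$. Since $g_i^t=u_i^t+(\alpha\xi_t^i-1)r_i^t$, unrolling this recursion gives (4).

Write $w_k=q_k-p_k$, where $p_k=\mathbb Ea^{\ell_{0,k}}$ and $q_k=\mathbb E[\alpha\xi_ka^{\ell_{0,k}}]$. A stationary renewal process is reversible, so $q_k=\mathbb E[a^{\ell_{1,k+1}}\mid\xi_0=1]$. Summing over the number $j$ of renewals gives

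$$q(z)=\sum_{j\ge0}a^jG^j\,\frac{1-G}{1-z}=\frac S{1-z}.$$

Also $p_0=1$ and $p_{k+1}=p_k-\beta q_k$, so $(1-z)p(z)=1-\beta zq(z)$. Hence $H=(1-z+\beta z)q(z)=S(1+c/s)$. ∎

We also record a decay estimate for $0<c\le1$. Given any past, a window of $\lceil\alpha\rceil$ rounds contains a transmission with probability at least $1-(1-1/b)^b\ge1/2$. Therefore

$$0\le p_k,\,q_k\le(1-c/2)^{\lfloor k/\lceil\alpha\rceil\rfloor}\le2e^{-\beta k/4},\qquad|w_k|\le2e^{-\beta k/4}.\tag{10}$$

## Appendix C. Proof of Theorem 1

### C.1 The hard problems

Let $\kappa\ge3$, $\mathbf e=(1,\dots,1)^\top/\sqrt d$ and $\Pi=\mathbf e\mathbf e^\top$. Split the workers into groups $I_1$ and $I_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Then $n/n_1\le3$ and $n/n_2\le2$.

For $\lambda\in[\mu,L/3]$, problem $\mathcal P_\lambda$ has $x^0=\mathbf e$ and

$$f_i(x)=\frac{n\lambda}{2n_1}\|\Pi x\|^2\quad(i\in I_1),\qquad f_i(x)=\frac{n\mu}{2n_2}\|x-\Pi x\|^2\quad(i\in I_2).$$

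Problem $\mathcal P_0$ has $x^0=0$ and

$$f_i(x)=L\langle\mathbf e,x\rangle\quad(i\in I_1),\qquad f_i(x)=\frac{n\mu}{2n_2}\|x\|^2-\frac{n_1}{n_2}L\langle\mathbf e,x\rangle\quad(i\in I_2).$$

All these problems satisfy Assumptions 1–2 and have $x^*=0$ and $\mathcal E_0\le1$.

### C.2 Passing to high dimension

Call a pair $(\gamma,\beta)$ with $\gamma\ge0$ *$T$-admissible* if

1. $\mathbb Ea^{2\ell_{0,t}}=O(e^{-2t/T})$ as $t\to\infty$, and
2. $s+\alpha\gamma\lambda H\ne0$ whenever $\lambda\in[\mu,L/3]$ and $|1+s/\alpha|>e^{-1/T}$.

**Lemma 2.** Fix $\alpha,K,L,\mu,C,T$. Suppose that $(C,T,N)$-convergent pairs exist along a sequence with $m,N\to\infty$ and arbitrary $n\ge2$. Then these pairs are bounded, and every limit point is $T$-admissible.

*Proof.* **Boundedness.** On $\mathcal P_\mu$ we have $\langle\mathbf e,x^1\rangle=1-\gamma\mu$ surely. On $\mathcal P_0$, for $i\in I_1$,

$$h_i^t-\nabla f_i(x^*)=-L\,a^{\ell^i_{0,t}}\mathbf e.\tag{11}$$

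Hence $\mathcal E_1^2\ge a^2/(3\alpha)$ surely. So (3) bounds both $\gamma$ and $|\beta|$.

**A scalar model.** Run Algorithm 1 on the same problems after the following replacements. The space $\mathbb R^d$ becomes the space of square-integrable random variables. The vector $\mathbf e$ becomes the constant $1$, and $\Pi$ becomes expectation. The masks become multiplication by $n$ independent copies of $(\xi_t)$. Denote the iterates of this model by $X^t$.

Fix $t$. In both systems, the iterate and each shift are linear combinations of vectors

$$D_0\Pi D_1\Pi\cdots\Pi D_k\mathbf e,\qquad k\le t,$$

where each $D_j$ is a product of at most $t$ masks. The coefficients are the same in both systems. By induction on $t$, the sum of their absolute values is bounded uniformly in $n$, $d$ and bounded $(\gamma,\beta)$.

The inner product of two such vectors is a product of at most $2t+1$ factors $\langle\mathbf e,D\mathbf e\rangle\in[0,1]$. Here $D$ is a product of at most $2t$ masks. In $\mathbb R^d$ this factor is $\frac1d\operatorname{tr}D$, and in the scalar model it is $\mathbb ED_{11}$.

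Consider two distinct coordinates of one worker. If both belong to the $d'\ge m$ coordinates that may be drawn, both are sent with probability $\frac{m(m-1)}{d'(d'-1)}$. This differs from $(m/d')^2$ by at most $1/m$. Over $t$ rounds and at most $2t$ workers, the two coordinates can thus be coupled to independent copies, with failure probability $O(t^2/m)$. Hence $\operatorname{Var}(\frac1d\operatorname{tr}D)=O(t^2/m)$.

It follows that $\langle\mathbf e,x^t\rangle$, $\|x^t\|^2$ and each $\|h_i^t-\nabla f_i(x^*)\|^2$ differ from their deterministic model values by $o(1)$ in $L^1$. The error is uniform in $n$, $i$ and bounded $(\gamma,\beta)$.

**Solving the model on $\mathcal P_\lambda$.** Let $y^t=\mathbb EX^t$, and let $\mathcal G$ be the $\sigma$-field generated by all masks of $I_2$. We show by induction that $\mathbb E[X^t\mid\mathcal G]=y^t$.

For $i\in I_2$, the gradients $u_i^k=\frac{n\mu}{n_2}(X^k-y^k)$ with $k\le t$ have conditional mean zero. The factors $W^i_{k,t}$ are $\mathcal G$-measurable, so (4) gives $\mathbb E[g_i^t\mid\mathcal G]=0$.

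For $i\in I_1$, the gradients $u_i^k=\frac{n\lambda}{n_1}y^k$ are deterministic, and the masks are independent of $\mathcal G$. So $\mathbb E[g_i^t\mid\mathcal G]=\frac{n\lambda}{n_1}(H*y)^t$. This completes the induction and shows that $y^{t+1}=y^t-\gamma\lambda(H*y)^t$ with $y^0=1$. In terms of power series,

$$\big(1-z+\gamma\lambda zH\big)\sum_ty^tz^t=1.\tag{12}$$

**Taking the limit.** The numbers $y^t$ and $\mathbb Ea^{2\ell_{0,t}}$ are polynomials in $(\gamma,\beta)$ that do not depend on $n$. By (3), (11) and the approximation above, every limit point satisfies

$$|y^t|\le Ce^{-t/T},\qquad\mathbb Ea^{2\ell_{0,t}}\le3C^2e^{-2t/T}\qquad\text{for all }t.$$

The second bound is condition 1. It also gives $|w_k|\le\alpha(\mathbb Ea^{2\ell_{0,k}})^{1/2}=O(e^{-k/T})$. Both factors in (12) are therefore analytic for $|z|<e^{1/T}$, so the first has no zero there. That factor equals $\frac z\alpha(s+\alpha\gamma\lambda H)$, which proves condition 2. ∎

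### C.3 Constraints on an admissible pair

**Lemma 3.** Let $(\gamma,\beta)$ be $T$-admissible. Put $\Gamma=\alpha\gamma L/3$ and $r=\min\{1,\alpha/T\}$. Then:

- (a) $\Gamma<14\alpha$;
- (b) $r<72\,\Gamma/\kappa$;
- (c) $T\ge v\alpha$;
- (d) there are absolute constants $\alpha_0,\Gamma_0,v_0>0$ such that $r\lesssim v+\Gamma^{-3}$ whenever $\alpha\ge\alpha_0$, $\Gamma\ge\Gamma_0$ and $v\le v_0$.

*Proof.* Condition 1 forces $|a|<1$, that is, $0<c<2$.

(a) We have $w_0=0$ and $|w_k|\le2$, so $|H-1|<1/3$ for $|z|\le1/8$. Take $\lambda=L/3$. If $\gamma\lambda\ge14$, then $1-z+\gamma\lambda zH$ equals $1$ at $z=0$ and is negative at $z=-1/8$. A zero in between contradicts condition 2.

(b) We first show that $r\le2c$. This is trivial for $c>1/2$. For $c\le1/2$, Jensen's inequality gives $\mathbb Ea^{2\ell_{0,t}}\ge a^{2t/\alpha}$. Condition 1 then gives $\alpha/T\le-\log(1-c)\le2c$.

For $s\in[-r/12,0]$, (6) now gives $|1/H-1|\le3\cdot\frac65\cdot\frac1{12}=0.3$, so $0<H<2$. If $\alpha\gamma\mu\le r/24$, then $s+\alpha\gamma\mu H$ has a zero in this interval. At that zero $1+s/\alpha>e^{-r/\alpha}\ge e^{-1/T}$, which contradicts condition 2. Hence $r<24\alpha\gamma\mu=72\Gamma/\kappa$.

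(c) We may assume $b>1$. A coordinate is eligible with probability $b/\alpha$, so

$$\mathbb Ea^{2\ell_{0,t}}\ge\mathbb P(\ell_{0,t}=0)\ge\frac b\alpha\Big(1-\frac1b\Big)^t.$$

Condition 1 gives $T\ge b-1\ge v\alpha$.

(d) Work in the disc $|s-2\pi i|\le1$, and put $Z=1+\Gamma(1/s+c/s^2)$. In this disc,

$$|s|^2\le54,\qquad|s+c|\ge5,\qquad\operatorname{Re}(s^{-2})\le-\frac1{120}.$$

In particular $|Z|\ge\Gamma/12$ once $\Gamma\ge108$.

We have $b/\alpha\le\sqrt v+1/\alpha$. So $P\to e^s$ uniformly on the disc as $\alpha\to\infty$ and $v\to0$. Also $c/Z\to0$ as $\Gamma\to\infty$, uniformly in $c\in(0,2)$. For suitable constants, we thus have $\alpha\ge2$ and $K\ge\alpha/2$, and Rouché's theorem gives a point of the disc where

$$P=1-c/Z.$$

At this point $S=-1/(Z-1)$, so $H=-s/\Gamma$. Put $\sigma=-\alpha\log|1+s/\alpha|$. Condition 2 with $\lambda=L/3$ gives $\sigma\ge\alpha/T>0$, and in particular $\operatorname{Re}s<0$. Since $\operatorname{Re}s\ge-1$, we also have $\sigma\le2$.

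We now compare moduli. By (7),

$$|P|^2\le e^{-\sigma}+54v\le1-\sigma/3+54v.$$

On the other hand, $\operatorname{Re}(1/s)<0$ gives $\operatorname{Re}Z\le1-\Gamma c/120$. Therefore

$$1-\Big|1-\frac cZ\Big|^2=\frac{2c\operatorname{Re}Z-c^2}{|Z|^2}\le\frac{2c-\Gamma c^2/60}{|Z|^2}\le\frac{60/\Gamma}{|Z|^2}\le\frac{8640}{\Gamma^3}.$$

Hence $r\le\sigma\le3(54v+8640\,\Gamma^{-3})$. ∎

### C.4 The first statement

By Lemma 2, it suffices to show that a $T$-admissible pair has $T\gtrsim T_*$. Take $\kappa_0\ge\max\{3,\Gamma_0^4\}$. Parts (a) and (b) of Lemma 3 give $r\lesssim\alpha/\kappa$. We claim that also

$$r\lesssim v+\kappa^{-3/4}.\tag{13}$$

If $\Gamma\le\kappa^{1/4}$, this follows from (b). If $\alpha<\alpha_0$, it follows from $r\lesssim\alpha/\kappa$. If $v>v_0$, it follows from $r\le1$. In the remaining case it follows from (d).

The two bounds on $r$ give $\max\{T,\alpha\}=\alpha/r\gtrsim T_*$. If $T\ge\alpha$, we are done. Otherwise $r=1$, and for large enough $\kappa_0$, (13) forces $v\gtrsim1$. Then (c) gives $T\gtrsim\alpha\gtrsim T_*$. ∎

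### C.5 The second statement

Now $n$ is fixed, $b>1$ and $\beta\in[0,1/\alpha]$. Lemma 2 used the shift error only to bound $\beta$ and to obtain condition 1. So it remains to derive condition 1 from the iterates.

At a limit point we have $\gamma>0$, because $y^t\to0$. The scalar model on $\mathcal P_0$ satisfies $\mathbb E(X^t)^2\le C^2e^{-2t/T}$.

Given the past, $X^{t+1}$ is an affine function of the independent variables $\xi_t^i$. For $i\in I_1$, the coefficient of $\xi_t^i$ is $-\gamma\alpha La^{\ell^i_{0,t}}/n$. Bounding the second moment below by the conditional variance gives

$$\mathbb E(X^{t+1})^2\ge\Big(\frac{\gamma\alpha L}n\Big)^2\frac{b-1}{b^2}\,\chi_t,\qquad\chi_t:=\mathbb E\big[a^{2\ell_{0,t}};\ \text{eligible in round }t\big].$$

A coordinate is eligible in one of the rounds $t,\dots,t+K$, and it is not sent from round $t$ until the first such round. Hence

$$\mathbb Ea^{2\ell_{0,t}}\le\chi_t+\dots+\chi_{t+K}=O(e^{-2t/T}).\qquad∎$$

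## Appendix D. Proof of Theorem 2

Put $J=zw(z)=\alpha(H-1)/s$.

### D.1 A sufficient condition

**Lemma 4.** Let $0<c\le1$, $\Lambda\ge1$, $\gamma L\le1/8$ and $T\ge\max\{12/(\gamma\mu),\,8\Lambda,\,32/\beta\}$. Suppose that on the circle $|z|=\rho:=e^{1/T}$,

$$\operatorname{Re}(J+\Lambda H)-\Lambda\gamma L|H|^2-\frac3T|J|^2+\frac1{4\gamma L}\ge0.\tag{14}$$

Then $(\gamma,\beta)$ is $(A'T^3,2T,N)$-convergent whenever $n\ge A'd^2N^2T^7$, where $A'$ is an absolute constant.

*Proof.* By (10), $H$ and $J$ are analytic on a neighborhood of the disc $|z|\le\rho$. Put

$$y^t=x^t-x^*,\qquad u^t=\nabla f(x^t),\qquad F_t=f(x^t)-f(x^*),\qquad\hat g=H*u,\qquad o=J*u.$$

By (4), $y^{t+1}=y^t-\gamma(\hat g^t+\zeta^t)$, where

$$\zeta^t=\sum_{k=0}^t\frac1n\sum_i(W^i_{k,t}-w_{t-k})(u_i^k-u_i^{k-1}).$$

**Step 1: a deterministic estimate.** We have $o^0=0$ and $\hat g^t=u^t+o^{t+1}-o^t$. So $\tilde y^t=y^t+\gamma o^t$ satisfies $\tilde y^{t+1}=\tilde y^t-\gamma(u^t+\zeta^t)$.

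Let $V_t=\|\tilde y^t\|^2+2\gamma\Lambda F_t$. We omit the index $t$ on the right-hand sides below. Young's inequality and smoothness give

$$\|\tilde y^{t+1}\|^2-\|\tilde y^t\|^2\le-2\gamma\langle u,y\rangle-2\gamma^2\langle u,o\rangle+\tfrac1T\|\tilde y\|^2+2\gamma^2\|u\|^2+(T+2)\gamma^2\|\zeta\|^2,$$

$$2\gamma\Lambda(F_{t+1}-F_t)\le-2\gamma^2\Lambda\langle u,\hat g\rangle+2\gamma^3\Lambda L\|\hat g\|^2+2\gamma^2\|u\|^2+\big(\tfrac{\Lambda^2}2+2\gamma\Lambda L\big)\gamma^2\|\zeta\|^2.$$

By (8) and the conditions on $T$ and $\gamma$,

$$\tfrac2TV+\tfrac1T\|\tilde y\|^2\le\gamma\langle u,y\rangle+\tfrac{6\gamma^2}T\|o\|^2,\qquad4\gamma^2\|u\|^2-\gamma\langle u,y\rangle\le-\tfrac\gamma{2L}\|u\|^2.$$

We add these inequalities and use $\rho^{-2}\ge1-2/T$ and $T\ge96$. This gives

$$V_{t+1}-\rho^{-2}V_t\le-2\gamma^2B_t+\gamma^2T^2\|\zeta^t\|^2,$$

$$B_t:=\langle u,o+\Lambda\hat g\rangle-\Lambda\gamma L\|\hat g\|^2-\tfrac3T\|o\|^2+\tfrac1{4\gamma L}\|u\|^2.$$

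We claim that $\sum_{k\le t}\rho^{2k}B_k\ge0$. Replace $u^k$ by zero for $k>t$. This leaves $B_0,\dots,B_t$ unchanged and makes all later terms nonpositive. By Parseval's identity and (14), the infinite sum is nonnegative, which proves the claim.

Finally, $V_0\le T\|y^0\|^2$ and $V_{t+1}\ge\frac{12}T\|y^{t+1}\|^2$. Summing with weights $\rho^{2k}$ therefore gives

$$\rho^{2(t+1)}\|y^{t+1}\|^2\le\frac{T^2}{12}\|y^0\|^2+\frac{T^3}{12L^2}\sum_{k\le t}\rho^{2k}\|\zeta^k\|^2.\tag{15}$$

**Step 2: the iterates.** Put $u_i^*=\nabla f_i(x^*)$, $\psi_i(y)=\nabla f_i(x^*+y)-u_i^*$ and $R_k=T\rho^{-k}\mathcal E_0$. By (10) and $T\ge32/\beta$, every diagonal entry of $a^{\ell^i_{k,t}}$ lies in $[0,1]$ and has mean at most $2\rho^{-8(t-k)}$. Hence

$$\mathbb E\|a^{\ell^i_{k,t}}\|^j\le2d\rho^{-8(t-k)}\qquad(j\ge1).\tag{16}$$

Define

$$Z_t=\Big\|\frac1n\sum_i(W^i_{0,t}-w_t)u_i^*\Big\|,\qquad Z_{k,t}=\sup_{\|y\|\le2R_k}\Big\|\frac1n\sum_i(W^i_{k,t}-w_{t-k})\psi_i(y)\Big\|.$$

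Independence of the workers gives $\mathbb EZ_t\lesssim\alpha L\mathcal E_0\rho^{-4t}/\sqrt n$. Applying (9) and (16) to $\varphi_i(p,y)=\langle p,W^i_{k,t}\psi_i(2R_ky)\rangle$ gives

$$\mathbb EZ_{k,t}\lesssim\alpha dLR_k\rho^{-4(t-k)}/\sqrt n.$$

So $\bar Z=\sum_{t<N}\rho^t(Z_t+2\sum_{k\le t}Z_{k,t})$ has mean $O(\alpha dNT^2L\mathcal E_0/\sqrt n)$. Since $\alpha\le T$, the assumption on $n$ gives $\bar Z\le L\mathcal E_0/\sqrt T$ with probability at least $7/8$.

On this event we prove by induction that $\|y^t\|\le R_t$ for $t\le N$. The case $t=0$ is clear. Suppose that the bound holds up to time $t<N$. Since $R_{k-1}\le2R_k$, we get $\sum_{k\le t}\rho^k\|\zeta^k\|\le\bar Z$. Then (15) gives the bound at time $t+1$.

**Step 3: the shifts.** We have

$$h_i^t-u_i^*=-a^{\ell^i_{0,t}}u_i^*+c\sum_{k<t}\xi_k^i\,a^{\ell^i_{k+1,t}}\psi_i(y^k).$$

Define

$$Y_t^2=\frac1n\sum_i\|a^{\ell^i_{0,t}}u_i^*\|^2,\qquad Y_{k,t}^2=\sup_{\|y\|\le R_k}\frac1n\sum_i\|a^{\ell^i_{k+1,t}}\psi_i(y)\|^2.$$

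Then $\mathbb EY_t\lesssim L\mathcal E_0\rho^{-4t}$. Apply (9) and (16) to $\varphi_i(y)=\|a^{\ell^i_{k+1,t}}\psi_i(R_ky)\|^2$. Since $n\ge d^2$, this gives $\mathbb EY_{k,t}^2\lesssim L^2R_k^2\rho^{-4(t-k)}$. Consequently

$$\mathbb E\sum_{t\ge0}\rho^{t/2}\Big(Y_t+\sum_{k<t}Y_{k,t}\Big)\lesssim T^3L\mathcal E_0.$$

By Markov's inequality, the sum is $O(T^3L\mathcal E_0)$ with probability at least $7/8$. On the intersection with the event of Step 2, $\mathcal E_t\lesssim T^3\rho^{-t/2}\mathcal E_0$ for all $t\le N$. ∎

We will use the following special case.

**Lemma 5.** Let $0<\eta\le1\le B$. Suppose that $\operatorname{Re}H\ge\eta$, $|H|\le B$ and $|J|\le B\alpha$ on $|z|=e^{1/T}$. Then (14) holds for $\gamma=\eta/(8B^2L)$ and $\Lambda=4B\alpha/\eta$, provided that $T\ge8\Lambda$.

*Proof.* The left side of (14) is at least $B\alpha\,(-1+\frac72-\frac3{32})>0$. ∎

### D.2 Estimates on the circle

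Let $0<c\le1/40$, $r=\alpha/T\le c/32$ and $|z|=e^{1/T}$. Then

$$|P|\ge(1-1/T)^K(1-b/T)\ge1-r,\qquad|s+c|=\alpha\,|1/z-(1-\beta)|\ge c-r\ge c/2.$$

It follows that $|S-1|=c/|P-a|\le1+2r/c$. Therefore

$$|S|\le3,\qquad2\operatorname{Re}S=|S|^2+1-|S-1|^2\ge|S|^2-6r/c.\tag{17}$$

For $|s|\le1$, (6) gives $|1/H-1|\le9c$ and $J=-\alpha HcR/(s+c)$. For $|s|\ge1$, we have $|H|\le(1+c)|S|$. Together these give

$$|H-1|\le0.3\ \text{ if }|s|\le1,\qquad|J|\le8\alpha\ \text{ on the whole circle}.\tag{18}$$

### D.3 Choosing the parameters

**Time constant $O(\kappa+\tau)$.** Suppose that $v>0$. Take $c=v/40$ and $T\ge32\alpha/c=1280\tau$. For $|s|\ge1$, (7) gives

$$|P|^2\ge(1-2K/T)(1-2b/T+v)\ge1+v-4r\ge(1+v/3)^2.$$

Hence $|S-1|\le3c/v$ and $|H-1|\le0.3$ there. By (18), Lemma 5 applies with $\eta=0.7$ and $B=8$. All conditions of Lemma 4 then hold for some $T\lesssim\kappa+\tau$.

**Time constant $O(\kappa+\alpha\kappa^{3/4})$.** Take

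$$c=\frac{\kappa^{-1/4}}{40},\qquad\Lambda=\frac\alpha c,\qquad\gamma=\frac1{(8+52\alpha c)L},\qquad T=\max\Big\{\frac{12}{\gamma\mu},\ \frac\alpha{c^3}\Big\}.$$

Then $T\lesssim\kappa+\alpha\kappa^{3/4}$ and $r\le c^3$. By (18), $\frac3T|J|^2\le192\alpha c^3\le\alpha c$.

For $|s|\le1$, the left side of (14) is at least

$$-8\alpha+\Lambda\Big(0.7-\frac{1.69}8\Big)-\alpha c>0.$$

Now let $|s|\ge1$. Since $|z|>1$, we have $\operatorname{Re}s<0$. Hence $\operatorname{Re}J\ge-\alpha|H|\ge-2c\Lambda|S|$. By (17),

$$\operatorname{Re}H\ge\tfrac12|S|^2-3c^2-c|S|,\qquad\gamma L|H|^2\le\tfrac14|S|^2.$$

So the left side of (14) is at least

$$\Lambda\big(\tfrac14|S|^2-3c|S|-3c^2\big)-\alpha c+\frac1{4\gamma L}\ge-13\alpha c+\frac1{4\gamma L}>0.$$

Lemma 4 applies again. We take the better of the two choices and enlarge the time constant by an absolute factor to absorb $A'$. This proves the first statement.

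**Two masks.** Identity (4) now holds with $\ell_{k,t}$ computed from the second mask. By independence, $w=0$, so $H=1$ and $J=0$. The proof of Lemma 4 is unchanged, with the second mask used in Step 3. Its conditions hold for $c=\Lambda=1$, $\gamma=1/(8L)$ and $T=96\kappa+32\alpha$. ∎

## Appendix E. Proof of Theorem 3

Here $c=1$, so $H=(1+1/s)(1-1/P)$. As $\alpha\to\infty$ with $K=\lfloor\theta\alpha\rfloor$, we have $v\to(1-\theta)^2$. Moreover $H\to H_\theta$ locally uniformly on $\operatorname{Re}s>-1$. The singularity at $s=0$ is removable, and $H_\theta(0)=1$.

### E.1 There is a single threshold

For $\omega>0$ we have $\operatorname{Re}H_\theta(i\omega)=1-\varrho\cos\phi$, where

$$\varrho^2=\frac{1+\omega^{-2}}{1+(1-\theta)^2\omega^2},\qquad\phi=\theta\omega+\arctan((1-\theta)\omega)+\arctan\frac1\omega.$$

The function $\varrho$ decreases in $\omega$ and strictly increases in $\theta$. The function $\phi$ increases in $\theta$, tends to $\pi/2$ as $\omega\to0$, and satisfies

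$$\pi/2\le\phi\le\omega+\arctan(1/\omega).$$

Suppose that $\varrho\cos\phi\ge1$ at $(\theta,\omega)$, and let $\theta'>\theta$. By continuity, some $\omega'\le\omega$ has $\phi(\theta',\omega')=\phi(\theta,\omega)$. At $(\theta',\omega')$ the value of $\varrho$ is strictly larger. Consequently, for every $\theta>\theta^*$, $\operatorname{Re}H_\theta$ is strictly negative somewhere on the positive imaginary axis.

**The upper estimate for $\theta^*$.** Let $\theta=0.975$. Using $\arctan x\ge x-x^3/3$, we get $\phi>2\pi$ at $\omega=2\pi$. So $\phi=2\pi$ at some $\omega<2\pi$. At that point $(1-\theta)\omega^2<1$, which means $\varrho>1$. Hence $\theta^*\le0.975$.

**The lower estimate for $\theta^*$.** Let $\theta\le0.97$, and suppose that $\varrho\cos\phi\ge1$. Then $\varrho\ge1$, so $\omega\le(1-\theta)^{-1/2}<5.78$.

Also $\cos\phi\ge1/\varrho\ge\cos\arctan(1/\omega)$. Since $\phi\ge\pi/2$, this forces $\phi\ge2\pi-\arctan(1/\omega)$. Therefore $\omega+2\arctan(1/\omega)\ge2\pi$. The left side is convex in $\omega$, tends to $\pi$ at $0$, and is less than $6.13$ at $5.78$. This is a contradiction, so $\theta^*\ge0.97$.

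### E.2 Below the threshold

Let $\theta<\theta^*$. Then $\operatorname{Re}H_\theta>0$ on the whole imaginary axis.

On the unit circle $|z|=1$, (7) gives $|P|^2=1+v|s|^2$. So there is $s_0=s_0(\theta)$ such that $|H-1|\le1/2$ for $|s|\ge s_0$ and large $\alpha$. On the remaining arc, $\operatorname{Re}s=-|s|^2/(2\alpha)\to0$ and $H\to H_\theta$. Hence, for large $\alpha$, we have $\operatorname{Re}H\ge2\eta$ on the unit circle, for some $\eta=\eta(\theta)>0$.

On the disc $|z|\le e^{1/(8\alpha)}$, (10) gives $|J|\lesssim\alpha$. We also have $|H|\lesssim1$ there. For $|s|\le1$ this follows from $H=1+sJ/\alpha$, and for $|s|\ge1$ it follows from $|P|\ge7/8$. Cauchy's estimate then gives $|dH/dz|\lesssim\alpha$ for $|z|\le e^{1/(16\alpha)}$.

Thus $\operatorname{Re}H\ge\eta$ on $|z|=e^{1/T}$ as soon as $T$ exceeds a large absolute multiple of $\alpha/\eta$. Lemmas 4 and 5 prove the first statement.

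### E.3 Above the threshold

Let $\theta>\theta^*$, and choose $\omega>0$ with $\operatorname{Re}H_\theta(i\omega)<0$. Put $G_\theta=e^{-\theta s}/(1+(1-\theta)s)$. On the quarter circle from $\omega$ to $i\omega$ we have $|G_\theta|<1$. So, with principal values,

$$\vartheta(s)=\arg(1-G_\theta)+\arg(1+1/s)-\arg s$$

is a continuous argument of $H_\theta(s)/s$ on this arc.

At $s=\omega$ we have $\vartheta=0$. At $s=i\omega$, the sum of the first two terms lies in $(-\pi,\pi/2)$ and has negative cosine. It is therefore less than $-\pi/2$, and $\vartheta<-\pi$.

Hence $H_\theta(s)/s$ is negative at some point with $\operatorname{Re}s>0$. Equivalently, $s+\Gamma_\theta H_\theta$ vanishes there for some $\Gamma_\theta>0$. By Hurwitz's theorem, for all large $\alpha$ the function $s+\Gamma_\theta H$ also has a zero with $\operatorname{Re}s>0$.

Let $(\gamma,1/\alpha)$ be $T$-admissible, and suppose that $\kappa\ge42\alpha/\Gamma_\theta$ and $\kappa\ge72\Gamma_\theta$. Condition 2 gives

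$$\Gamma_\theta\notin[\alpha\gamma\mu,\ \alpha\gamma L/3].$$

By Lemma 3(a), $\alpha\gamma\mu<42\alpha/\kappa\le\Gamma_\theta$. So $\alpha\gamma L/3<\Gamma_\theta$. Lemma 3(b) now gives

$$\min\{1,\alpha/T\}<72\Gamma_\theta/\kappa\le1,$$

that is, $T>\alpha\kappa/(72\Gamma_\theta)$. Together with Lemma 2, this proves the second statement. ∎

Finally, for $n\ge\alpha$ the step size prescribed for Rand$m$ lies in $[1/(7L),1/L]$. If $\alpha\ge21\Gamma_\theta$ and $\kappa\ge\alpha/\Gamma_\theta$, then some $\lambda\in[\mu,L/3]$ has $\alpha\gamma\lambda=\Gamma_\theta$. The first factor in (12) then vanishes inside the unit disc, so the limiting iterates $y^t$ on $\mathcal P_\lambda$ are unbounded.
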